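# Exact Conditions for Fixed-Function Adaptation in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the nonparametric component in a fixed design partially linear model with normal errors and a root-$n$ estimable linear part. For finitely many linear function spaces of a general kind, including Hölder spaces and spaces of finite series, we characterize the rates of mean squared error that one estimator can attain at every fixed function. The criterion involves only the spaces and their pairwise intersections. For every basis in $C^2$, it gives the best rate that can hold at all $C^2$ functions when the rate is $O(n^{-1})$ at all finite series. For the trigonometric and polynomial bases this rate is $(\log n/n)^{4/5}$, so $O(n^{-4/5})$ is impossible. For sines and cosines with arbitrary real frequencies, $O(n^{-4/5})$ is possible if and only if the number of frequencies in $[-R,R]$ is $O(R/\log R)$. It is also possible for a certain complete orthonormal basis.

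**Key words and phrases.** Partially linear model, adaptation, parametric rate, modulus of continuity, Baire category, exponential sums.

## 1. Introduction

Partially linear regression combines a linear effect with an unspecified curve; its theory is surveyed in Härdle, Liang and Gao (2000). We work with the fixed design model

$$Y_i=x_i^\tau\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\beta\in\mathbb R^p$ and $g\in C[0,1]$ are unknown, and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$ known. The design points are $t_i=Q((i-1/2)/n)$, where $Q$ is the quantile function of a positive continuous density on $[0,1]$. A point $t\in(0,1)$ is fixed throughout, and the risk of an estimator is

$$MSE_n(\beta,g)=E\{\hat g_n(t)-g(t)\}^2 .$$

Kernel smoothing of residuals gives the rate $O(n^{-4/5})$ for $g\in C^2=C^2[0,1]$. Building on the parametric starts of Hjort and Glad (1995), Wang and Lin sought an estimator that keeps this rate in general and has the rate $O(n^{-1})$ when $g$ happens to be parametric. They adjusted a series estimator by a local factor, and analysed it under an assumption on the remainder of the series. Let $\mathcal P$ be the set of finite linear combinations of basis functions $p_1,p_2,\dots\in C^2$. With no assumption on remainders, the aim is that, for every $\beta$,

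$$MSE_n(\beta,g)=\begin{cases}O(n^{-1})&\text{for every } g\in\mathcal P,\\ O(n^{-4/5})&\text{for every } g\in C^2.\end{cases} \tag{1.2}$$

The constants may depend on $(\beta,g)$. Does any estimator satisfy (1.2)?

The minimax theory of adaptation does not decide this. Lepski (1990) and Brown and Low (1996) showed that a polynomial gain at one function costs a logarithmic factor in the *maximum* risk over a smoothness ball around it. Cai and Low (2005) expressed the cost for general convex classes through a between-class modulus, and showed that it can be a power of $n$. The unfavourable functions in these results change with $n$. For a finite basis, a consistent pretest attains (1.2) in spite of them. Brown, Low and Zhao (1997) showed more broadly that fixed-function and minimax statements can differ.

We give a fixed-function counterpart of the Cai–Low theory for finitely many linear spaces, under conditions (i) and (ii) of Section 3. The between-class modulus, which ranges over differences of members of two classes, is replaced by a modulus over their *intersection*. The resulting condition is necessary and sufficient, and we know of no earlier characterization of this kind. It decides (1.2) for every basis and gives the exact price when (1.2) fails. For arbitrary systems of real frequencies we then turn it into a counting condition.

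Several tools are borrowed. The linear weights are those of Donoho (1994), and the two-point inequality is a form of that of Brown and Low (1996). Our membership tests follow the idea of Dembo and Peres (1994), and the category argument follows the uniform boundedness principle.

Section 2 constructs the estimator and Section 3 states the main results. Section 4 treats arbitrary initial estimators. Examples are given in Section 5 and proofs in Section 6.

## 2. The Estimation Procedure

Let $\mathcal F_1,\dots,\mathcal F_m$ be linear subspaces of $C[0,1]$, with union $\mathcal F$. Write $\mathcal F_j=\bigcup_{l\ge1}B_{jl}$, where $B_{j1}\subset B_{j2}\subset\cdots$ are bounded, symmetric and convex. A *rate* is a sequence $r(n)$ with $\inf_n nr(n)>0$. Rates $(r_1,\dots,r_m)$ are *attainable* if one estimator satisfies

$$MSE_n(\beta,g)=O(r_j(n))\quad\text{for every } j,\text{ every }\beta\text{ and every } g\in\mathcal F_j .$$

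Put $\langle v,w\rangle_n=n^{-1}\sum v_iw_i$, with norm $\|\cdot\|_n$, where functions are evaluated at the design points. For a bounded symmetric convex set $A\subset C[0,1]$, define

$$\omega_n(A,L)=\sup\{|f(t)|:\ f\in A,\ \|f\|_n^2\le L/n\}.$$

Rescaling $f$ shows that, for $c\ge1$,

$$\omega_n(A,c^2L)\le c\,\omega_n(A,L),\qquad \omega_n(cA,L)\le c\,\omega_n(A,L). \tag{2.1}$$

Let $\hat\beta$ be an estimator of $\beta$ that is linear in $Y$, and put $Z_i=Y_i-x_i^\tau\hat\beta$. Let $a$ be a constant with $a\ge\sigma+\{\operatorname{tr}\operatorname{Cov}(\hat\beta)\sum|x_i|^2\}^{1/2}$ for all $n$. By Lemma 6.1 there are weights $w\in\mathbb R^n$ such that

$$|f(t)-\langle w,f\rangle_n|+\sqrt{L/n}\,\|w\|_n\le\omega_n(A,L)\qquad(f\in A). \tag{2.2}$$

Let $I(A,L)$ be the closed interval with centre $\langle w,Z\rangle_n$ and half-length $(1+2a)\omega_n(A,L)$.

Put $d_n(v)=\max_{k\le n}|n^{-1}\sum_{i\le k}v_i|$. We say that $A$ is *accepted* if $\inf_{f\in A}d_n(Z-f)\le n^{-1/4}$. Finally, given target rates, set

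$$L_{jk}=\max\{1,\ \log(r_j(n)/r_k(n))\}.$$

The estimator has three steps, with ties broken by the smallest index.

1. For each $j$, let $\hat l_j$ be the least $l$ for which $B_{jl}$ is accepted. Discard $j$ if there is none.
2. Among the $k$ for which $B_{j\hat l_j}\cap\mathcal F_k$ is accepted, choose the one with the smallest $r_k(n)$. The index $k=j$ always qualifies. Put $I_j=I(B_{j\hat l_j}\cap\mathcal F_k,\ L_{jk})$.
3. Starting from $0$, project successively onto the intervals $I_j$ in decreasing order of $\hat l_j$, and lastly onto $[-n,n]$. The result is $\hat g_n(t)$.

Step 2 raises the confidence level for $\mathcal F_j$ only when $g$ appears to be a limit of members of a faster space that stay in one ball of $\mathcal F_j$.

## 3. Asymptotic Behavior

Two conditions are used.

(i) Each $B_{jl}$ is equicontinuous and is the closed unit ball of a Banach space of functions. It contains every member of $\mathcal F$ that is a uniform limit of its elements.

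(ii) The averages $n^{-1}\sum|x_i|^2$ are bounded, and the linear estimator $\hat\beta$ satisfies $E|\hat\beta-\beta|^2=O(n^{-1})$ for every $\beta$ and every $g\in\mathcal F$.

Condition (i) holds whenever the $B_{jl}$ are compact in $C[0,1]$. This covers Hölder spaces, $L^2$-Sobolev spaces of order above $1/2$, and finite series. It also holds for the balls of $C^2$ when $\mathcal F\subset C^2$.

Condition (ii) is essentially the assumption on $\hat\beta$ made by Wang and Lin. Least squares applied to first differences has the required risk if the members of $\mathcal F$ are Hölder of order $1/2$ and the smallest eigenvalue of $n^{-1}\sum(x_{i+1}-x_i)(x_{i+1}-x_i)^\tau$ stays away from zero.

**Theorem 3.1** *Under conditions (i) and (ii), the rates $(r_1,\dots,r_m)$ are attainable if and only if, for all $j,k\in\{1,\dots,m\}$ and every fixed $l$,*

$$\omega_n^2(B_{jl}\cap\mathcal F_k,\ L_{jk})=O(r_j(n)). \tag{3.1}$$

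*In that case the estimator of Section 2 attains them.*

To apply this to (1.2), let $B$ be the unit ball of the norm $\|f\|_{C^2}=\max(\|f\|_\infty,\|f''\|_\infty)$. For a linear space $\mathcal P\subset C^2$, put

$$\omega(\mathcal P,\epsilon)=\sup\{|f(t)|:\ f\in\mathcal P\cap B,\ \|f\|_2\le\epsilon\},$$

$$\rho_n=n^{-4/5}+\omega^2\big(\mathcal P,\sqrt{\log n/n}\big), \tag{3.2}$$

where $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

**Corollary 3.1** *Let $\mathcal P$ be the span of any sequence in $C^2$, and let (ii) hold with $\mathcal F=C^2$. The rates $(n^{-1},r(n))$ are attainable on $(\mathcal P,C^2)$ if and only if $\rho_n=O(r(n))$. In particular, (1.2) is possible if and only if $\rho_n=O(n^{-4/5})$. If $\mathcal P$ is dense in $C^2$, then $\rho_n\asymp(\log n/n)^{4/5}$.*

Next let $\Lambda$ be a nonempty countable set of real frequencies with multiplicities, symmetric about zero. Infinite multiplicities are allowed, and no separation is assumed. Let $\mathcal P_\Lambda$ consist of the real-valued finite combinations of the functions $u^ke^{\mathrm i\lambda u}$, where $\lambda\in\Lambda$ and $k\ge0$ is less than the multiplicity of $\lambda$. Let $N(R)\le\infty$ count the frequencies in $[-R,R]$ with multiplicity.

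**Theorem 3.2** *Let $\mathcal P=\mathcal P_\Lambda$, and let (ii) hold with $\mathcal F=C^2$.*

*(I) An estimator satisfying (1.2) exists if and only if $N(R)=O(R/\log R)$ as $R\to\infty$.*

*(II) If $\liminf_{R\to\infty}N(R)/R>0$, then $\rho_n\asymp(\log n/n)^{4/5}$.*

*(III) If*

$$\int_1^\infty N(R)^2R^{-3}\,dR<\infty, \tag{3.3}$$

*then $\rho_n\asymp n^{-4/5}+\inf_{R\ge1}\{R^{-4}+N(R)\,n^{-1}\log n\}$.*

These results have the following consequences.

(A) Part (II) covers the trigonometric basis. It also covers the polynomials, which correspond to the frequency zero with infinite multiplicity. For these bases no estimator satisfies (1.2). By the prime number theorem, sines and cosines with prime frequencies do allow (1.2), and their counting function has the largest order that does. If $N(R)\asymp R(\log R)^{-\alpha}$ with $1/2<\alpha\le1$, the best rate is $n^{-4/5}(\log n)^{4(1-\alpha)/5}$.

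(B) Suppose that each $r_j$ is bounded and attainable on $\mathcal F_j$ alone. By (2.1) and (3.1), the rates $r_j(n)\log(en)$ are attainable together. If the $r_j$ are equal, they are attainable together without loss. Thus the polynomial penalties of the minimax theory disappear at fixed functions, although logarithmic ones can remain.

(C) Theorem 3.1 does not extend to infinitely many spaces. Take the trigonometric polynomials of each degree as separate spaces with rate $n^{-1}$, and add $C^2$ with rate $n^{-4/5}$. Every instance of (3.1) holds, but (1.2) is impossible.

## 4. Extension

The rate $\rho_n$ also governs linear spaces with no countable basis, such as all finite sums of smooth ridge functions with free inner parameters. Moreover, it does not improve if we ask for less than the parametric rate, as long as we ask for some polynomial gain.

Let $\mathcal P$ be any linear subspace of $C^2$, and let $\tilde g_n(t)$ be any initial estimator. Let $\hat l$ be the least positive integer for which $\hat lB$ is accepted. If $\mathcal P\cap\hat lB$ is accepted, project $\tilde g_n(t)$ onto $I(\mathcal P\cap\hat lB,\,2\log n)$. Otherwise project it onto $I(\hat lB,1)$. Then project onto $[-n,n]$.

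**Theorem 4.1** *Let (ii) hold with $\mathcal F=C^2$.*

*(I) The adjusted estimator has $MSE_n(\beta,g)=O(\rho_n)$ for every $\beta$ and $g\in C^2$. For $g\in\mathcal P$ it also satisfies*

$$MSE_n(\beta,g)\le E\{\tilde g_n(t)-g(t)\}^2+O(n^{-2}).$$

*(II) Suppose that an estimator has $MSE_n(0,g)=O(n^{-4/5-\kappa(g)})$, with $\kappa(g)>0$, for every $g$ in a $C^2$-dense subset of $\mathcal P$. Let $r(n)\ge n^{-4/5}$, with $\rho_n/r(n)$ unbounded. Then*

$$\limsup_n MSE_n(0,g)/r(n)=\infty$$

*for all $g$ in the $C^2$-closure of $\mathcal P$, apart from a meagre subset of that closure.*

## 5. Examples

Condition (ii) is assumed in each example.

**Example 1.** Let $\mathcal P$ be spanned by the powers $u^k$, $k\in S$, where $S$ is a set of positive integers. Then (1.2) is possible if and only if $\sum_{k\in S}1/k<\infty$.

If the sum converges, the estimate of Clarkson and Erdős (1943) states that, for each $\eta>0$, the coefficients of $f=\sum\theta_ku^k\in\mathcal P$ satisfy $|\theta_k|\le C_\eta(1+\eta)^k\|f\|_2$. Choosing $(1+\eta)t<1$ gives $\omega(\mathcal P,\epsilon)=O(\epsilon)$.

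If the sum diverges, Müntz's theorem shows that the second derivatives of members of $\mathcal P$, using only exponents $k\ge3$, approximate every continuous function vanishing at $0$. The $C^2$-closure of $\mathcal P$ then contains all smooth bumps near $t$, so $\rho_n\asymp(\log n/n)^{4/5}$. Thus prime exponents do not allow (1.2), although prime frequencies do.

**Example 2.** Completeness in $L^2$ is no obstacle to (1.2). Let $p_0=1$ and

$$p_k(u)=\cos(\pi ku)+\tfrac12\cos(\pi2^ku),\qquad k\ge1 .$$

On functions of mean zero, this system is the image of the cosine basis under the identity plus half an isometry. That map is invertible, so the system is complete. Gram–Schmidt turns it into a complete orthonormal basis with the same $\mathcal P$.

Let $f=\sum c_k\cos(\pi ku)\in\mathcal P\cap B$. Integration by parts gives $|c_k|\le Ck^{-2}$. Suppose that $k_0\ge1$ is not of the form $2^j$ with $j\ge1$, and put $k_{i+1}=2^{k_i}$. The identity $\sum_{i\ge0}(-2)^ic_{k_i}=0$ holds for each $p_k$, and hence for $f$. Since $k_i\ge2^{i-1}2^{k_0}$ for $i\ge1$, it gives $|c_{k_0}|\le C4^{-k_0}$.

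Apply Cauchy–Schwarz to the indices $k\le M$ and $k=2^j$, $j\le M$, and use these bounds for the others. We obtain $|f(t)|\le C(\sqrt M\|f\|_2+4^{-M})$. Taking $M=\lceil\log n\rceil$ gives $\rho_n\asymp n^{-4/5}$, for every $t\in(0,1)$.

**Example 3.** Let $\mathcal F_1$ and $\mathcal F_2$ consist of the Lipschitz functions with a Lipschitz derivative on $[0,t]$ and on $[t,1]$, respectively. One-sided local linear smoothing attains $n^{-4/5}$ on each space. By (B), one estimator attains this rate on both.

The ramps $f_1(u)=\min\{h,(u-t)_+\}$ and $f_2(u)=f_1(u+h)$ lie in the respective unit balls. They differ by $h$ at $t$, while $\|f_1-f_2\|_2^2\le h^3$. With $h=n^{-1/3}$, the two-point bound (6.2) shows that the minimax risk over the union of the balls is at least $cn^{-2/3}$.

## 6. Proofs

A bar denotes closure in the uniform norm. By (ii), for nonrandom $w$ with $\|w\|_n\le1$, the variable $\zeta=\sqrt n\langle w,Z-g\rangle_n$ is normal with

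$$\operatorname{Var}\zeta\le a^2,\qquad |E\zeta|\le b, \tag{6.1}$$

where $b=b(\beta,g)$ does not depend on $n$ or $w$. A finite $a$ exists because the covariance of a linear estimator does not depend on $(\beta,g)$.

**Lemma 6.1** *Weights satisfying (2.2) exist. If $g\in\bar A\cap\mathcal F$ and $L\ge1$, then*

$$E\operatorname{dist}^2\big(g(t),I(A,L)\big)\le C(\beta,g)\,\omega_n^2(A,L)\,e^{-L}.$$

**Proof.** Put $\epsilon=\sqrt{L/n}$ and $\omega=\omega_n(A,L)$. The function $v\mapsto\sup\{f(t):f\in A,\ \|f-v\|_n\le\epsilon\}$ on $\mathbb R^n$ is concave, is finite near $0$, and equals $\omega$ at $0$. Let $w$ be a supergradient there. Then

$$f(t)\le\omega+\langle w,f+e\rangle_n\qquad(f\in A,\ \|e\|_n\le\epsilon).$$

Minimizing over $e$ and using symmetry gives (2.2), which extends to $\bar A$.

Hence $|\langle w,Z\rangle_n-g(t)|\le\omega+\omega L^{-1/2}|\zeta|$, with $\zeta$ as in (6.1). The squared distance is therefore at most

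$$\omega^2\zeta^2\,1\{\zeta^2>4a^2L\}\le\omega^2e^{-L}\zeta^2e^{\zeta^2/(4a^2)}.$$

By (6.1), the expectation of $\zeta^2e^{\zeta^2/(4a^2)}$ is bounded in terms of $a$ and $b$. ∎

**Lemma 6.2** *Fix $\beta$ and $g\in\mathcal F$, and let $\Omega_n=\{d_n(Z-g)\le n^{-1/4}\}$. Then $P(\Omega_n^c)=O(n^{-4})$. If $A$ is bounded and equicontinuous, there is a nonrandom $n_0$ such that, on $\Omega_n$ with $n\ge n_0$, the set $A$ is accepted if and only if $g\in\bar A$.*

**Proof.** By (6.1), $P(\Omega_n^c)\le2n\exp\{-(n^{1/4}-b)^2/(2a^2)\}$ for large $n$. If $g\in\bar A$, then $A$ is accepted on $\Omega_n$.

Conversely, suppose that acceptance occurs somewhere on $\Omega_n$ for infinitely many $n$. For these $n$ there are $f_n\in A$ with $d_n(f_n-g)\le3n^{-1/4}$. A subsequence converges uniformly to some $f\in\bar A$. Passing to the limit gives $\int_0^s(f-g)(Q(u))\,du=0$ for all $s$, so $g=f$. ∎

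**Lemma 6.3** *Let $\mathbb B\subset C[0,1]$ be a Banach space with uniformly bounded unit ball $A$. Let $X$ be the closure in $\mathbb B$ of a linear subspace $\mathcal P$, and let $\mathcal D$ be dense in $X$. Suppose that an estimator has $MSE_n(0,g)=O(r(n))$ for all $g$ in a nonmeagre subset of $X$. Then there are $g_0\in\mathcal D$ and $C$ such that, for all large $n$ and all $L>0$,*

$$\omega_n^2(\mathcal P\cap A,L)\le C\{r(n)+e^LMSE_n(0,g_0)\}.$$

**Proof.** Write $R_n(g)=MSE_n(0,g)$. By Fatou's lemma, $R_n$ is lower semicontinuous on $X$. So the sets

$$X_M=\{g\in X:\ R_n(g)\le Mr(n)\text{ for all }n\ge M\},\qquad M=1,2,\dots,$$

are closed. Their union is not meagre, so one of them contains a closed ball of $X$. We may take its centre $g_0$ in $\mathcal D$ and its radius $s$ at most $\sigma$.

For $f\in\mathcal P\cap A$, put $g_1=g_0+sf\in X_M$. Take expectations under $g_1$ in the triangle inequality, and apply Cauchy–Schwarz to the likelihood ratio. This gives

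$$|g_1(t)-g_0(t)|\le R_n(g_1)^{1/2}+R_n(g_0)^{1/2}\exp\Big\{\frac{n\|g_1-g_0\|_n^2}{2\sigma^2}\Big\}. \tag{6.2}$$

If $\|f\|_n^2\le L/n$ and $n\ge M$, it follows that $s|f(t)|\le\{Mr(n)\}^{1/2}+R_n(g_0)^{1/2}e^{L/2}$. ∎

**Proof of Theorem 3.1** *Necessity.* Let $\mathbb B\subset\mathcal F_j$ be the Banach space with unit ball $B_{jl}$. Apply Lemma 6.3 with $\mathcal P=\mathcal D=\mathbb B\cap\mathcal F_k$ and $r=r_j$. Its hypothesis holds by Baire's theorem. Since $g_0\in\mathcal F_j\cap\mathcal F_k$, its risk is $O(\min(r_j,r_k))$. Also $e^{L_{jk}}\min(r_j,r_k)\le e\,r_j$. This proves (3.1).

*Sufficiency.* Fix $\beta$ and $g\in\mathcal F$. Put $J=\{j:g\in\mathcal F_j\}$ and $r_*(n)=\min_{j\in J}r_j(n)$. For $j\in J$, let $l_j$ be the least $l$ with $g\in B_{jl}$, and let $l^*=\max_{j\in J}l_j$.

Apply Lemma 6.2 to the finitely many sets $B_{jl}\cap\mathcal F_k$ with $l\le l^*$, and use (i). On $\Omega_n$, for large $n$, we have $\hat l_j=l_j$ for $j\in J$. Each $j\notin J$ is discarded or has $\hat l_j>l^*$. Thus the indices in $J$ come last in Step 3.

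On the same event, for $j\in J$, Step 2 selects a nonrandom index $k=k(j,n)$. It minimizes $r_k(n)$ among the indices for which $g$ lies in the closure of $B_{jl_j}\cap\mathcal F_k$. Every member of $J$ is such an index, so $r_k(n)\le r_*(n)$.

Let $I_j^0=I(B_{jl_j}\cap\mathcal F_k,L_{jk})$ and $D_j=\operatorname{dist}(g(t),I_j^0)$. By (3.1) and Lemma 6.1,

$$|I_j^0|^2=O(r_j),\qquad ED_j^2=O(r_je^{-L_{jk}})=O(r_k)=O(r_*).$$

The projection $\Pi_I$ onto an interval satisfies

$$|\Pi_I(y)-g(t)|\le\max\{|y-g(t)|,\ \operatorname{dist}(g(t),I)\}. \tag{6.3}$$

Let $j_*\in J$ attain $r_*(n)$. After projection onto $I^0_{j_*}$ the error is at most $|I_{j_*}^0|+D_{j_*}$. By (6.3), the final error on $\Omega_n$ is at most $|I_{j_*}^0|+\sum_{j\in J}D_j$ for large $n$. The event $\Omega_n^c$ contributes $O(n^2\cdot n^{-4})$ to the risk. Hence $MSE_n(\beta,g)=O(r_*(n))$. ∎

**Proof of Corollary 3.1** The functions $f\circ Q$, $f\in B$, are uniformly Lipschitz. So $\|f\|_n=\|f\circ Q\|_2+O(n^{-1})$ uniformly on $B$, and $\|f\circ Q\|_2\asymp\|f\|_2$. By rescaling, for every linear $\mathcal P\subset C^2$ and fixed $l$,

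$$\omega_n(\mathcal P\cap lB,L)\asymp\omega\big(\mathcal P,\sqrt{L/n}\big)\quad\text{uniformly in }L\ge1. \tag{6.4}$$

Also $\omega(C^2,\epsilon)\asymp\epsilon^{4/5}$ as $\epsilon\to0$. The upper bound follows by averaging $f$ over $[t-h,t+h]$, and the lower bound from a bump of width $h$ and height $ch^2$, with $h=\epsilon^{2/5}$. Replacing $\mathcal P$ by its $C^2$-closure does not change $\omega(\mathcal P,\epsilon)$, which proves the last assertion.

Take $B_{1l}=\{\sum_{k\le l}\theta_kp_k:|\theta_k|\le l\}$ and $B_{2l}=lB$. Condition (i) holds for $lB$ because bounds on second differences pass to uniform limits.

For $j=1$, the $L_{1k}$ are bounded, and $|f(t)|\le C_l\|f\|_n$ on $B_{1l}$ for large $n$. So (3.1) holds. For $j=k=2$, it says that $n^{-4/5}=O(r(n))$. Given this, $L_{21}\ge c\log n$, so the remaining condition implies $\rho_n=O(r(n))$. Conversely, for $r(n)=\rho_n$ we have $L_{21}\asymp\log n$, and all the conditions hold. ∎

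**Proof of Theorem 4.1** Let $l$ be the least positive integer with $g\in lB$. By Lemma 6.2, on $\Omega_n$ for large $n$, the interval used is $I(\mathcal P\cap lB,2\log n)$ if $g\in\overline{\mathcal P\cap lB}$, and $I(lB,1)$ otherwise.

By (6.4) and Lemma 6.1, its squared length and its expected squared distance from $g(t)$ are $O(\rho_n)$. For $g\in\mathcal P$ the first case applies, and the latter quantity is $O(n^{-2})$. Part (I) follows from (6.3) and the bound on $P(\Omega_n^c)$.

If (II) failed, Lemma 6.3 with $L=\kappa(g_0)\log n$ would give $\omega_n^2(\mathcal P\cap B,L)=O(r(n))$. By (2.1) and (6.4), this means $\rho_n=O(r(n))$, a contradiction. ∎

The next two lemmas bound $\omega(\mathcal P_\Lambda,\epsilon)$. Since $\mathcal P_\Lambda$ is translation invariant, their proofs use the variable $v=u-t$, which puts the point of estimation at $0$.

**Lemma 6.4** *Let $M$ be an integer with $1\le M\le\min\{N(R),R\}$. There is $f\in\mathcal P_\Lambda$ with $f(t)=1$, $\|f\|_{C^2}\le CR^2$ and $\|f\|_2^2\le C/M$, where $C$ is an absolute constant.*

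**Proof.** Choose frequencies $\lambda_1\le\dots\le\lambda_M$ in $[-R,R]$, respecting multiplicities, and put $\kappa=1/10$. Let $\xi_k$ be the least point of $\kappa\mathbb Z$ with $\xi_k\ge\lambda_k$ and, if $k>1$, $\xi_k>\xi_{k-1}$.

Given $k$, let $j\le k$ be the last index with $\xi_j<\lambda_j+\kappa$, and put $s=k-j+1$. Then $\xi_k=\xi_j+(k-j)\kappa$. So the $s$ frequencies $\lambda_j,\dots,\lambda_k$ lie in $[\xi_k-s\kappa,\xi_k]$, and $|\xi_k|\le2R$.

Interpolate $\lambda\mapsto e^{\mathrm i\lambda z}$ at these $s$ nodes, in the sense of Hermite, and evaluate the interpolant at $\xi_k$. The result $f_k(z)$ lies in the complex span of $\mathcal P_\Lambda$. The Hermite–Genocchi formula for the remainder gives $f_k(z)=e^{\mathrm i\xi_kz}\{1-e_k(z)\}$, where $e_k$ is entire and

$$|e_k(z)|\le\frac{(s\kappa|z|)^s}{s!}e^{s\kappa|z|}\le\big(e\kappa|z|e^{\kappa|z|}\big)^s\le1\qquad(|z|\le2).$$

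Thus $1-e_k(z)=\sum_{q\ge0}b_{kq}z^q$, with $b_{k0}=1$ and $|b_{kq}|\le2^{-q}$.

Take $f=\operatorname{Re}\,M^{-1}\sum_kf_k$. Its value at $0$ is $1$, and its $C^2$ norm on $[-1,1]$ is at most $CR^2$. The functions $e^{\mathrm i\xi_kv}$ are orthogonal on $[-10\pi,10\pi]$, so

$$\|f\|_{L^2[-1,1]}\le M^{-1}\sum_{q\ge0}\Big\|\sum_kb_{kq}e^{\mathrm i\xi_kv}\Big\|_{L^2[-10\pi,10\pi]}\le CM^{-1/2}.\qquad∎$$

**Lemma 6.5** *Under (3.3) there is $C=C(\Lambda,t)$ such that, for all $R\ge1$ and $f\in\mathcal P_\Lambda$,*

$$|f(t)|\le C\big\{R^{-2}\|f\|_{C^2}+N(R)^{1/2}\|f\|_2\big\}.$$

High frequencies cannot simply be discarded here, because on a bounded interval they can combine to imitate low ones. Condition (3.3) is of the kind found in the completeness theory of Beurling and Malliavin (1967). We use the $\bar\partial$ approach to such problems, as in Cohen (2023). It rests on Theorem 4.4.2 of Hörmander (1990): if $\Phi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial U=V$ has a solution with

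$$\int_{\mathbb C}|U|^2e^{-2\Phi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|V|^2e^{-2\Phi}. \tag{6.5}$$

**Proof.** The claim is trivial for bounded $R$, so let $R$ be large. Put $\delta=\min(t,1-t)/5$. Write $z=\xi+\mathrm i\eta$ and $\hat q(z)=\int q(v)e^{\mathrm izv}dv$. Let $\Lambda_f$ be a finite part of $\Lambda$, with multiplicities, whose functions span $f$. No constant or threshold below depends on $f$ or $\Lambda_f$. Splitting (3.3) into dyadic ranges gives

$$N(R)=o(R),\qquad\sum_{\lambda\in\Lambda,\,|\lambda|>1}N(4|\lambda|)\lambda^{-2}<\infty. \tag{6.6}$$

*Step 1: reproducing the low frequencies.* We use the averaging argument of Borwein and Erdélyi (2006). The complex space generated by the frequencies in $[-R,R]$ has dimension $N(R)$. For a basis $(e_k)$ of it that is orthonormal on $[0,\delta]$, some $v_0\in[0,\delta]$ has $\sum|e_k(v_0)|^2\le N(R)/\delta$. By translation invariance, each member $F$ of the space satisfies

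$$|F(0)|^2\le\delta^{-1}N(R)\int_{-\delta}^\delta|F|^2 .$$

Hence there is $q$, supported in $[-\delta,\delta]$, with $\int|q|^2\le N(R)/\delta$ and $\int qF=F(0)$ for all such $F$. It follows that $1-\hat q$ vanishes on $\Lambda\cap[-R,R]$, with multiplicities.

*Step 2: a smoothing kernel.* Let $\psi(v)=\int\Psi(s)e^{\mathrm isv}ds$, where $\Psi$ is real, even, smooth and supported in $[-1/4,1/4]$, and $\int\psi=1$. Put

$$K(v)=c_RR\,\psi(Rv)\,e^{-Rv^2/2}\,1\{|v|\le\delta\},$$

where $c_R\to1$ makes $\int K=1$. Then $K$ is even, $\int|K|\le C$ and $\int v^2|K|\le CR^{-2}$.

For $|\xi|\ge R/4$, move the path in $\int_{-\delta}^\delta e^{\mathrm izv-Rv^2/2}dv$ to the line $\operatorname{Im}v=\operatorname{sign}(\xi)/4$. The integrand has modulus at most $e^{\delta|\eta|-R/32}$ on the horizontal side, and at most $e^{\delta|\eta|-R\delta^2/2}$ on the two vertical sides. Now $\hat K(z)$ is $c_RR$ times this integral at $z+Rs$, integrated against $\Psi(s)$. Therefore $G_0=\hat K\,(1-\hat q)$ satisfies, for some $c>0$,

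$$|G_0(z)|\le Ce^{2\delta|\eta|-2cR}\qquad(|\xi|\ge R/2). \tag{6.7}$$

*Step 3: a subharmonic weight.* Let $0\le\theta\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Put $b_0(\xi)=-\theta(\xi)\log|\xi|\ge0$. Let $H(z)$ be the Poisson integral of $b_0$ at $(\xi,|\eta|)$, with $H=b_0$ on the real axis.

The function $H+\log|z|$ is the Poisson integral of $(1-\theta(\xi))\log|\xi|$, whose first two derivatives are square integrable. Its gradient is therefore bounded and continuous on the closed upper half-plane. Its $\eta$-derivative at the boundary equals $\pi^{-1}\int b_0(s)(\xi-s)^{-2}ds$ for $|\xi|\ge2$. So that derivative is at most $C_0/(1+\xi^2)$ for all $\xi$, for some $C_0>0$.

Set $a_\lambda=A_0N(4\max\{|\lambda|,R_0\})$, with $A_0=2C_0/\delta$. We claim that, for a large fixed $R_0$,

$$C_0\sum_{\lambda\in\Lambda}\frac{a_\lambda}{(\xi-\lambda)^2+a_\lambda^2}\le\delta\qquad(\xi\in\mathbb R). \tag{6.8}$$

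Put $T=2\max\{|\xi|,R_0\}$ and split the sum into three parts.

- Terms with $|\lambda|\le T\le4\max\{|\lambda|,R_0\}$ have $a_\lambda\ge A_0N(T)$. They total at most $1/A_0$.
- Terms with $4\max\{|\lambda|,R_0\}<T$ have $|\xi-\lambda|\ge T/4$. They total at most $16A_0N(T)^2/T^2$.
- Terms with $|\lambda|>T$ total at most $4A_0\sum_{|\lambda|>T}N(4|\lambda|)\lambda^{-2}$.

By (6.6), the last two bounds tend to zero uniformly in $\xi$ as $R_0\to\infty$. This proves (6.8).

Define

$$h(z)=\sum_{\lambda\in\Lambda_f}H\Big(\frac{z-\lambda}{a_\lambda}\Big)\ge0,\qquad W(z)=h(z)+\sum_{\lambda\in\Lambda_f}\log|z-\lambda|,\qquad\Phi=4\delta|\eta|-h .$$

The function $W$ is continuous, even in $\eta$, and harmonic off the real axis. In the upper half-plane $\partial_\eta W$ is bounded and harmonic, with boundary values at most $\delta$ by (6.8). Hence $\partial_\eta h\le\partial_\eta W\le\delta$ there. It follows that $4\delta|\eta|-W$ is subharmonic, and so is $\Phi$. Moreover,

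$$3\delta|\eta|-h(\xi)\le\Phi(z)\le4\delta|\eta|. \tag{6.9}$$

*Step 4: imposing the remaining zeros.* For large $R$ we have $a_\lambda\le|\lambda|/2$ whenever $|\lambda|>2R$. So only frequencies with $|\lambda|\le2R$ contribute to $h$ on $[-R,R]$, and

$$\int_{-R}^Rh\le CN(8R)^2=o(R^2).$$

The closed set $E=\{\xi\in[R/2,R]:h(\xi)+h(-\xi)\le cR\}$ thus has measure $|E|\ge R/4$ for large $R$.

Put $\chi(z)=|E\cap[|\xi|,\infty)|/|E|$. This Lipschitz function equals $1$ for $|\xi|\le R/2$ and $0$ for $|\xi|\ge R$. Its derivative is supported where $|\xi|\in E$. It is constant near each point of $\Lambda_f$, since $h$ is infinite at those points.

By (6.7) and (6.9), $V=G_0\,\bar\partial\chi$ satisfies $\int|V|^2e^{-2\Phi}\le Ce^{-2cR}$. Take $U$ from (6.5). Then $G=\chi G_0-U$ is entire.

Let $\lambda$ have multiplicity $s$ in $\Lambda_f$. Near $\lambda$, the function $U$ is holomorphic and $|U|^2|z-\lambda|^{-2s}$ is integrable. So $U$ vanishes there to order at least $s$. The same holds for $\chi G_0$, by Step 1 if $|\lambda|\le R$ and trivially otherwise. Thus $G$ vanishes on $\Lambda_f$, with multiplicities.

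*Step 5: conclusion.* By (6.5), (6.7) and (6.9), the entire function $D=G-G_0=(\chi-1)G_0-U$ satisfies

$$\int_{\mathbb C}|D|^2e^{-8\delta|\eta|}(1+|z|^2)^{-2}\le Ce^{-2cR}.$$

The sub-mean value inequality on unit discs gives

$$|D(z)|\le C(1+|z|)^2e^{4\delta|\eta|},\qquad\int_{\mathbb R}|D(\xi)|^2(1+\xi^2)^{-2}d\xi\le Ce^{-2cR}.$$

By the Paley–Wiener–Schwartz theorem, $D=\hat d$ for a distribution $d$ supported in $[-4\delta,4\delta]$. Its norm in the Sobolev space of order $-2$ is at most $Ce^{-cR}$. Multiply $f$ by a fixed smooth cutoff that equals $1$ near this interval and is supported in $(-5\delta,5\delta)$. This shows that $|\langle d,f\rangle|\le Ce^{-cR}\|f\|_{C^2}$.

Since $G$ is the transform of $K-K*q+d$ and vanishes on $\Lambda_f$, that distribution annihilates $f$. Hence

$$f(0)=\Big\{f(0)-\int Kf\Big\}+\int(K*q)f-\langle d,f\rangle .$$

The three terms are bounded by $CR^{-2}\|f\|_{C^2}$, $CN(R)^{1/2}\|f\|_2$ and $Ce^{-cR}\|f\|_{C^2}$, respectively. ∎

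**Proof of Theorem 3.2** Put $\epsilon^2=n^{-1}\log n$. Rescaling the function in Lemma 6.4 gives, for integers $1\le M\le\min\{N(R),R\}$,

$$\omega^2(\mathcal P_\Lambda,\epsilon)\ge c\min\{R^{-4},\ M\epsilon^2\}. \tag{6.10}$$

For (II), take $R=\epsilon^{-2/5}$ and $M\asymp R$. The matching upper bound follows from $\omega(C^2,\epsilon)\asymp\epsilon^{4/5}$.

For (III), the upper bound is Lemma 6.5. Let $R_*=\inf\{R\ge1:N(R)\epsilon^2\ge R^{-4}\}$, which is finite and tends to infinity with $n$. The choice $R=R_*/2$ shows that the infimum in (III) is at most $32R_*^{-4}$. For large $n$ we have $N(2R_*)\le2R_*$. So (6.10), with $R=2R_*$ and $M=N(2R_*)$, gives $\omega^2(\mathcal P_\Lambda,\epsilon)\ge cR_*^{-4}/16$.

For (I), suppose first that $N(R)=O(R/\log R)$. Then (3.3) holds, and $R=n^{1/5}$ in (III) gives $\rho_n=O(n^{-4/5})$.

Otherwise, for every $\Gamma\ge1$ there are arbitrarily large $R$ such that $M=\lceil\Gamma R/\log R\rceil\le\min\{N(R),R\}$. With $n=\lceil\Gamma R^5\rceil$ we have $M\epsilon^2\ge R^{-4}$. By (6.10),

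$$\rho_n\ge cR^{-4}\ge c\,\Gamma^{4/5}n^{-4/5}.$$

Thus $n^{4/5}\rho_n$ is unbounded. Corollary 3.1 completes the proof. ∎

## References

Beurling, A. and Malliavin, P. (1967), On the closure of characters and the zeros of entire functions, *Acta Math.*, **118**, 79–93.

Borwein, P. and Erdélyi, T. (2006), Nikolskii-type inequalities for shift invariant function spaces, *Proc. Amer. Math. Soc.*, **134**, 3243–3246.

Brown, L. D. and Low, M. G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524–2535.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997), Superefficiency in nonparametric function estimation, *Ann. Statist.*, **25**, 2607–2625.

Cai, T. T. and Low, M. G. (2005), On adaptive estimation of linear functionals, *Ann. Statist.*, **33**, 2311–2343.

Clarkson, J. A. and Erdős, P. (1943), Approximation by polynomials, *Duke Math. J.*, **10**, 5–11.

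Cohen, A. (2023), Fractal uncertainty in higher dimensions, arXiv:2305.05022.

Dembo, A. and Peres, Y. (1994), A topological criterion for hypothesis testing, *Ann. Statist.*, **22**, 106–117.

Donoho, D. L. (1994), Statistical estimation and optimal recovery, *Ann. Statist.*, **22**, 238–270.

Härdle, W., Liang, H. and Gao, J. (2000), *Partially Linear Models* (Physica-Verlag, Heidelberg).

Hjort, N. L. and Glad, I. K. (1995), Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882–904.

Hörmander, L. (1990), *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, Amsterdam).

Lepski, O. V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454–466.

Wang, K. and Lin, L., An adaptive semiparametric estimation for partially linear models, manuscript, Shandong University.
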